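\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}

\title{Three-Player Diffusion Games on Grids Revisited}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the competitive diffusion game of Alon et al.~\cite{AFPT} on grid graphs. Confirming a conjecture of Roshanbin~\cite{Ros}, Bulteau, Froese, and Talmon~\cite{BFT} showed that this game has no pure Nash equilibrium for three players on the $m\times n$ grid when $m,n\ge5$. Their proof examines seventeen types of relative positions. We give a short, self-contained proof of the same theorem. It has three cases, which are settled by counting rows, by parity, and by a rule for vertices with exactly two nearest players.
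\end{abstract}

\section{Introduction}

Competitive diffusion games, due to Alon et al.~\cite{AFPT}, describe rival companies whose products spread through a social network. Every company picks a starting vertex, and the products then advance along the edges at equal speed. A vertex keeps the first product that reaches it, but drops out of the network if different products arrive together. Such vertices block the propagation, so ties are hard to analyze even on very regular graphs.

Roshanbin~\cite{Ros} studied the two-player game on grids and conjectured that a third player destroys all pure Nash equilibria. Bulteau, Froese, and Talmon~\cite{BFT} proved this for all grids with at least five rows and five columns. They find an improving move for each of seven types of profiles in which the players are far apart and for each of ten profiles inside a $3\times3$ subgrid. Several of the latter split further according to where the subgrid lies. The purpose of this paper is to prove their theorem with much less case analysis.

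We outline the argument in Section~\ref{sec:results} and define the game in Section~\ref{sec:prelim}. The whole proof is in Section~\ref{sec:grids}.

\subsection{Related Work}

Two-player equilibria were studied on grids by Roshanbin~\cite{Ros} and by Etesami and Ba\c{s}ar~\cite{EB}, and on toroidal grids by Sukenari et al.~\cite{SHTM}. Paths with any number of players are treated in~\cite{BFT,EHN}.

The closest work is~\cite{BFT}, which contains the only earlier proof of the three-player theorem known to us. We use no earlier result without proving it, but several ideas are borrowed. That a uniquely nearest player wins a vertex is Observation~1 of~\cite{BFT}; see also~\cite[Lemma~1]{EB}. The diagonal move in our Proposition~\ref{prop:diag} comes from~\cite[Proposition~1]{BFT}. There, both opponents must lie in one quadrant of the moving player, whereas our version asks for a half-plane and a parity condition. The last move in our Lemma~\ref{lem:chain} is taken from Case~1 of~\cite[Lemma~6]{BFT}, and the last move in our Lemma~\ref{lem:mixed} is a variant of one in Case~3 there. Both~\cite{EB} and~\cite{BFT} use parity to exclude ties on hypercubes. Finally, moving next to an opponent and squeezing the middle one of three players are classical ideas in Hotelling's location model~\cite{Hot,EL}. The first of these is applied to grids in~\cite{EB}.

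\subsection{Our Results}\label{sec:results}

We give a new proof that three players have no pure Nash equilibrium on the $m\times n$ grid with $m,n\ge5$ (Theorem~\ref{thm:main}). Two devices account for the savings.

First, we seldom need to know a payoff, or even which player can improve. In an equilibrium, every player earns at least as much as she could obtain by seizing a block of full rows, while the three payoffs add up to at most~$mn$. Comparing these bounds disposes of most placements on the grid at once.

Second, we separate profiles by parity. If all players are in the same class of the bipartition of the grid, then a unit step never loses a vertex to which the moving player was uniquely nearest. Otherwise, no vertex has three nearest players, and one rule (Proposition~\ref{prop:ties}) determines the entire coloring.

\subsection{Preliminaries}\label{sec:prelim}

\paragraph*{Notation.}
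Let $[k]:=\{1,\dots,k\}$. The grid $G_{m\times n}$ has vertex set $[m]\times[n]$, and its graph distance is $d((x,y),(x',y'))=|x-x'|+|y-y'|$. A \emph{row} consists of the $m$ vertices with a given value of~$y$, which increases upwards. Inequalities between vertices are meant coordinatewise. In terms of the diagonal coordinates $s(x,y):=y+x$ and $t(x,y):=y-x$, we have
\begin{equation}\label{eq:max}
d(u,v)=\max\{|s(u)-s(v)|,\ |t(u)-t(v)|\}.
\end{equation}
Two distinct vertices are \emph{diagonal} to each other if they agree in $s$ or in~$t$. The \emph{parity} of $v$ is that of $s(v)$, which is also that of $t(v)$. Note that $d(v,p)-d(v,q)$ is even if and only if $p$ and $q$ have the same parity.

\paragraph*{Diffusion Game on Grids.}
At time~$0$, each Player~$i\in[3]$ chooses a \emph{position} $p_i=(x_i,y_i)$, which receives color~$i$. A vertex chosen more than once is removed instead. At time $\tau+1$, every remaining uncolored vertex looks at the colors its neighbors have at time~$\tau$. It adopts the color if it sees exactly one, and it is removed if it sees several. The \emph{payoff} $U_i$ is the final number of vertices of color~$i$. The \emph{profile} $(p_1,p_2,p_3)$ is a (pure) \emph{Nash equilibrium} if no player can raise her payoff by changing only her own position.

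\section{Grid Graphs}\label{sec:grids}

This section is devoted to the following result.

\begin{theorem}[Bulteau, Froese, and Talmon~\cite{BFT}]\label{thm:main}
For all $m,n\ge5$, the three-player diffusion game on $G_{m\times n}$ has no pure Nash equilibrium.
\end{theorem}

We assume $m,n\ge5$ throughout. A player who shares her position earns nothing and gains by moving to a free vertex, so we only consider profiles with three distinct positions. By \emph{symmetry} we mean reflecting the grid, exchanging its axes (and hence $m$ and~$n$), and renaming the players.

A vertex $q=(x',y')$ is \emph{north} of a different vertex $p=(x,y)$ if $y'-y\ge|x'-x|$, or equivalently if $s(q)\ge s(p)$ and $t(q)\ge t(p)$. This relation is transitive and implies $y'>y$. \emph{South} and \emph{east} are defined likewise. We write $s_i:=s(p_i)$ and $t_i:=t(p_i)$.

\begin{definition}
A profile is a \emph{chain} if $p_3$ is north of $p_2$ and $p_2$ is north of~$p_1$. It is a \emph{triangle} if
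\begin{equation}\label{eq:tri}
s_1<s_2\le s_3,\qquad t_2<t_1<t_3,\qquad s_3-s_2\le t_3-t_1 .
\end{equation}
\end{definition}

In a triangle, $p_3$ is north of both other positions, $p_2$ is east of~$p_1$, and $p_1$ is diagonal to neither $p_2$ nor~$p_3$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We claim that every profile is a chain or a triangle up to symmetry. Consider a profile that no symmetry turns into a chain. Of any two positions, one is north or east of the other. The same alternative holds for two of the three pairs, and by symmetry it is the first one. As we have no chain, the position common to these two pairs is north of both others or south of both others. So we may assume that $p_3$ is north of $p_1$ and~$p_2$.

Again because we have no chain, neither of $p_1,p_2$ is north of the other, so we can name them such that $s_1<s_2$ and $t_2<t_1$. Reflecting left and right while swapping Players~1 and~2 exchanges $s_3-s_2$ and $t_3-t_1$. Thus we may assume $0\le s_3-s_2\le t_3-t_1$. If $t_3=t_1$, then also $s_3=s_2$, so $p_3$ is east of $p_1$ and $p_2$ is east of~$p_3$, which is a chain up to symmetry. Hence \eqref{eq:tri} holds, proving the claim.

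Chains are ruled out as equilibria by Lemma~\ref{lem:chain}. Triangles are ruled out by Lemma~\ref{lem:same} if all positions have the same parity, and by Lemma~\ref{lem:mixed} otherwise.
\end{proof}

The three lemmas need some preparation. A player is \emph{nearest} to a vertex $v$ if no other player has smaller distance~$d$ to~$v$. We first determine the fate of every vertex that has at most two nearest players.

\begin{proposition}\label{prop:ties}
Let the three positions be distinct, and let $v$ be a vertex.
\begin{enumerate}
\item[(a)] If one player is uniquely nearest to $v$, then she colors~$v$.
\item[(b)] Suppose that exactly two players are nearest to~$v$. If their positions are diagonal and one of them is strictly closer to $v$ in Euclidean distance, then that player colors~$v$. Otherwise, $v$ is removed.
\end{enumerate}
\end{proposition}

\begin{proof}
We show by induction on $\delta:=\min_i d(v,p_i)$ that the stated event happens at time~$\delta$. This is clear for $\delta=0$. For $\delta\ge1$, call a neighbor of $v$ a \emph{predecessor} if it has distance $\delta-1$ from some player. A player nearest to a predecessor is nearest to~$v$, so the induction hypothesis applies to all predecessors. No neighbor of $v$ is colored before time $\delta-1$, and at that time only predecessors can be. This gives~(a). For~(b), let $p$ and $q$ be the two nearest positions.

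Suppose that $p$ and $q$ are not diagonal. Being equally far from~$v$, they cannot lie in a common closed quadrant with apex~$v$. So they are on strictly opposite sides of $v$ in some coordinate. The two neighbors of $v$ along this coordinate are predecessors with different uniquely nearest players, and $v$ is removed.

Otherwise, we may assume $q=p+(k,k)$ with $k\ge1$. The Euclidean bisector of $p$ and $q$ is the line $s=\mu$, where $\mu:=s(p)+k$. By~\eqref{eq:max}, a vertex strictly nearer to $p$ than to $q$ has $s<\mu$, and one strictly nearer to $q$ has $s>\mu$. Hence, by induction, a predecessor has the color of~$p$, is removed, or has the color of~$q$ according as $s<\mu$, $s=\mu$, or $s>\mu$. Since $d(v,p)=d(v,q)$, we do not have $v\le p$. So a step from $v$ to the left or downwards approaches~$p$, giving a predecessor with $s=s(v)-1$. Likewise, a step towards $q$ gives one with $s=s(v)+1$. No other values of $s$ occur among the neighbors, so $v$ obeys the same three-way rule.
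\end{proof}

Next, we note that full rows are easy to win.

\begin{observation}\label{obs:rows}
Let $q$ be north of~$p$.
\begin{enumerate}
\item[(a)] We have $d(v,q)\le d(v,p)$ for all $v$ in or above the row of~$q$, and $d(v,p)\le d(v,q)$ for all $v$ in or below the row of~$p$. These inequalities are strict unless $p$ and $q$ are diagonal.
\item[(b)] A player with opponents at $p$ and $q$ has a move that wins all rows above~$q$, and a move that wins all rows below~$p$.
\end{enumerate}
\end{observation}

\begin{proof}
Let $q-p=(a,b)$. In both parts of~(a), the right side exceeds the left side by at least $b-|a|$. For~(b), if there are rows above~$q$, then moving to $q+(0,1)$ makes the player uniquely nearest to all their vertices by~(a). The same holds for $p-(0,1)$ and the rows below~$p$.
\end{proof}

Our last tool says that a player who trails far behind the others in a diagonal coordinate should catch up.

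\begin{proposition}\label{prop:diag}
Suppose that the three positions do not all have the same parity. Let a player be at~$p$, with $s(q)\ge s(p)+3$ for both opposing positions~$q$. If $p':=p+(1,1)$ is a vertex, then she gains by moving to~$p'$.
\end{proposition}

\begin{proof}
The vertex $p'$ is free and has the parity of~$p$. Thus no vertex has three nearest players before or after the move, and Proposition~\ref{prop:ties} describes both colorings completely.

We first show that she keeps every vertex $v$ that she colored. If $v\le p$, then $d(v,p')=s(p')-s(v)<s(q)-s(v)\le d(v,q)$ for both opponents. Otherwise $d(v,p')\le d(v,p)$, so she is still nearest to~$v$. If she is now tied with~$q$, then she was tied with $q$ before and won. This means that $q=p+(k,k)$ with $k\ge2$ and $s(v)<s(p)+k$. She wins again, because $p'$ and $q$ are diagonal with bisector $s=s(p)+k+1$.

To find a new vertex, let $f(v):=d(v,p)-\min_q d(v,q)$, where $q$ ranges over the two opposing positions. Then $f(p')\le1$ and $f(m,n)=\min_q s(q)-s(p)\ge3$, and $f$ changes by at most $2$ along an edge. So a shortest path from $p'$ to $(m,n)$ contains a vertex $v$ with $f(v)\in\{0,1\}$. As $v\ge p'$, the move reduces her distance to $v$ by~$2$ and makes her uniquely nearest. Before the move, she could have colored $v$ only by winning a tie against some~$q$. That would require $s(v)<(s(p)+s(q))/2$, and hence $d(v,p)=s(v)-s(p)<s(q)-s(v)\le d(v,q)$, which is not a tie.
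\end{proof}

We turn to the three lemmas. In a chain, the middle player is squeezed.

\begin{lemma}\label{lem:chain}
A chain is not a Nash equilibrium.
\end{lemma}

\begin{proof}
Suppose it is, and let $R$ be the number of removed vertices. Observation~\ref{obs:rows}(b) gives $U_1\ge m(y_2-1)$ and $U_3\ge m(n-y_2)$, so
\[
U_2+R\le m .
\]
On the other hand, Player~2 can secure $m$ vertices. If $y_1>1$ or $y_3<n$, this follows from Observation~\ref{obs:rows}(b). If $y_1=1$ and $y_3=n$, then we may assume by symmetry that $|x-x_1|\le|x-x_3|$ for at least $m/2$ columns~$x$. Since $n\ge5$, moving to $(x_1,2)$ makes her uniquely nearest to rows~$2$ and~$3$ of these columns. Therefore $U_2=m$ and $R=0$.

If $p_2$ and $p_3$ were diagonal, then $(x_2,y_3)$ would lie on their bisector, at distance $y_3-y_2$ from both and farther from~$p_1$. It would be removed, contrary to $R=0$. Symmetrically, $p_2$ and $p_1$ are not diagonal. By Observation~\ref{obs:rows}(a), Player~2 colors her whole row, and hence nothing else. A free vertex directly above or below $p_2$ would receive her color or be removed at time~$1$. So both are occupied, and the positions are $(x,y-1)$, $(x,y)$, $(x,y+1)$.

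By symmetry, let $x\ge(m+1)/2$ and $y\ge(n+1)/2\ge3$. From $(x-1,y-1)$, Player~2 is uniquely nearest to all of $[x-1]\times[y]$. She thus earns at least $3(m-1)/2>m$, a contradiction.
\end{proof}

For triangles within one parity class, a unit step suffices.

\begin{lemma}\label{lem:same}
A triangle whose positions all have the same parity is not a Nash equilibrium.
\end{lemma}

\begin{proof}
Let Player~1 move to $p_1+(1,0)$, which exists as $x_1<x_2$ and is free by parity. Wherever she was uniquely nearest, her lead was at least~$2$, so she remains uniquely nearest. She also becomes uniquely nearest to each vertex to which both she and Player~2 were nearest. Indeed, such a vertex lies strictly to the right of column~$x_1$, by Observation~\ref{obs:rows}(a) with the axes exchanged. Before the move, every other vertex had at most two nearest players, and she did not color it, by Proposition~\ref{prop:ties} and because $p_1$ and $p_3$ are not diagonal. So she loses nothing.

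Along the bottom row, $d(v,p_1)-d(v,p_2)$ is even and changes by at most $2$ per step. It is negative in column~$x_1$ and positive in column~$x_2$, so it vanishes at some~$v$. By Observation~\ref{obs:rows}(a), $d(v,p_3)>d(v,p_1)$. Since $p_1$ and $p_2$ are not diagonal, $v$ was removed before the move. Now it belongs to Player~1.
\end{proof}

In the remaining case, the players are pulled together and we count rows once more.

\begin{lemma}\label{lem:mixed}
A triangle whose positions do not all have the same parity is not a Nash equilibrium.
\end{lemma}

\begin{proof}
Suppose it is. We have $x_1<x_2$ and $y_1,y_2<y_3$. Also $x_3<x_2$, because \eqref{eq:tri} gives $2x_3=s_3-t_3\le s_2-t_1<s_2-t_2=2x_2$. Hence $p_1+(1,1)$, $p_2+(-1,1)$, and $p_3+(1,-1)$ are vertices. Proposition~\ref{prop:diag} and its reflections, applied to these three moves, yield
\[
s_2-s_1,\quad t_1-t_2,\quad t_3-t_1\ \in\{1,2\}.
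\]
The first two numbers differ by $2(y_2-y_1)$, so $y_1=y_2$ and $x_2-x_1\in\{1,2\}$. Write $p_2=(x+1,y)$. Either $x_1=x$, or $x_1=x-1$, in which case the parity assumption forces $t_3-t_1=1$. In both cases,
\[
2x_3\ge s_2-t_3=x_1+x_2-(t_3-t_1)\ge 2x-1 .
\]
Together with $x_3<x_2$, this gives $x_3=x$. So $(p_1,p_3)$ is one of
\[
\bigl((x,y),(x,y+1)\bigr),\qquad \bigl((x,y),(x,y+2)\bigr),\qquad \bigl((x-1,y),(x,y+2)\bigr);
\]
see Figure~\ref{fig:three}. We treat these profiles together.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=.65,
  pl/.style={draw,circle,fill=white,inner sep=1.2pt,font=\small}]
\begin{scope}
\draw[help lines] (0,0) grid (1,1);
\node[pl] at (0,0) {1}; \node[pl] at (1,0) {2}; \node[pl] at (0,1) {3};
\node at (1,1) {$\times$};
\end{scope}
\begin{scope}[xshift=4cm]
\draw[help lines] (0,0) grid (1,2);
\node[pl] at (0,0) {1}; \node[pl] at (1,0) {2}; \node[pl] at (0,2) {3};
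\node at (0,1) {$\times$};
\end{scope}
\begin{scope}[xshift=8cm]
\draw[help lines] (0,0) grid (2,2);
\node[pl] at (0,0) {1}; \node[pl] at (2,0) {2}; \node[pl] at (1,2) {3};
\node at (1,0) {$\times$};
\end{scope}
\end{tikzpicture}
\caption{The triangles left in the proof of Lemma~\ref{lem:mixed}. A cross marks a vertex that is removed at time~$1$.}
\label{fig:three}
\end{figure}

In each of them, two players have a free common neighbor, which is removed. Moreover, if there are rows above row $y+1$, then Player~3 wins them all from $(x,y+2)$ by Observation~\ref{obs:rows}(a). Thus $U_3\ge m(n-y-1)$ and $U_1+U_2<m(y+1)$. By Observation~\ref{obs:rows}(b), each of $U_1,U_2$ is at least $m(y-1)$ and at least $m(n-y_3)$. Therefore
\[
2(y-1)<y+1\qquad\text{and}\qquad 2(n-y_3)<y+1 .
\]
The first inequality gives $y\le2$, and then the second gives $y_3\ge n-1\ge4$. As $y_3\le y+2$, we conclude that $y=2$, $p_2=(x+1,2)$, and $p_3=(x,4)$.

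No vertex has three nearest players, and $p_1$ is diagonal to no other position. So Player~1 colors exactly the vertices to which she is uniquely nearest. These form $[x]\times[2]$ if $p_1=(x,2)$, and $[x-1]\times[3]$ if $p_1=(x-1,2)$. Either way, $U_1\ge m(y-1)\ge5$ forces $x\ge3$, and then $U_1\le3(x-1)$.

Now let her move to $(x-1,3)$. She is uniquely nearest to all of $[x-1]\times[3]$. She also wins $(x-2,4)$ by Proposition~\ref{prop:ties}(b): its nearest players are she and Player~3, their positions are diagonal, and their Euclidean distances to it are $\sqrt2$ and~$2$. So she earns more than $3(x-1)$, a contradiction.
\end{proof}

\section{Conclusion}

We have reproved that three players have no pure Nash equilibrium on $G_{m\times n}$ for $m,n\ge5$, replacing most of the earlier case analysis by row counting and parity. The proof never has to decide who, if anyone, wins a vertex with three nearest players.

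Bulteau, Froese, and Talmon~\cite{BFT} conjectured that four players have no pure Nash equilibrium on grids larger than $6\times6$. Our argument does not address this. With four players, a vertex can have three nearest players even when both parities occur, so a natural first step would be to extend Proposition~\ref{prop:ties} to such vertices.

\begin{thebibliography}{9}

\bibitem{AFPT}
N.~Alon, M.~Feldman, A.~D. Procaccia, and M.~Tennenholtz.
A note on competitive diffusion through social networks.
\emph{Information Processing Letters}, 110:221--225, 2010.

\bibitem{BFT}
L.~Bulteau, V.~Froese, and N.~Talmon.
Multi-player diffusion games on graph classes.
\emph{Internet Mathematics}, 12(6):363--380, 2016.
Statement numbers refer to arXiv:1412.2544.

\bibitem{EL}
B.~C. Eaton and R.~G. Lipsey.
The principle of minimum differentiation reconsidered: some new developments in the theory of spatial competition.
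\emph{Review of Economic Studies}, 42:27--49, 1975.

\bibitem{EHN}
H.~Enomoto, M.~Hachimori, S.~Nakamura, M.~Shigeno, Y.~Tanaka, and M.~Tsugami.
Pure-strategy Nash equilibria on competitive diffusion games.
\emph{Discrete Applied Mathematics}, 244:1--19, 2018.

\bibitem{EB}
S.~R. Etesami and T.~Ba\c{s}ar.
Complexity of equilibrium in diffusion games on social networks.
arXiv:1403.3881, 2014.

\bibitem{Hot}
H.~Hotelling.
Stability in competition.
\emph{Economic Journal}, 39:41--57, 1929.

\bibitem{Ros}
E.~Roshanbin.
The competitive diffusion game in classes of graphs.
In \emph{Algorithmic Aspects in Information and Management (AAIM 2014)}, pages 275--287. Springer, 2014.

\bibitem{SHTM}
Y.~Sukenari, K.~Hoki, S.~Takahashi, and M.~Muramatsu.
Pure Nash equilibria of competitive diffusion process on toroidal grid graphs.
\emph{Discrete Applied Mathematics}, 215:31--40, 2016.

\end{thebibliography}

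\end{document}
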